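# Weak Derivative Correlations and the Linearization Threshold of Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep random quantum circuit is a nonlinear system whose training simplifies as its number of parameters $p$ grows: the output state approaches a Riemannian gradient flow. You, Chakrabarti and Wu used this limit to prove fast convergence of the variational quantum eigensolver in dimension $d$. Their proof needs about $\kappa^4d^7$ parameters, where $\kappa$ is the spectral ratio, and they asked for the true threshold. We determine its dependence on $d$ up to logarithms. With $r$ input states, the dynamics deviates from its limit at the rate $\sqrt{rd/p}$, with upper and lower bounds that match up to logarithms. The eigensolver converges exponentially fast with $\tilde O(d\min\{\kappa^{1/4},d\})$ parameters. When $\kappa=d^{o(1)}$, it follows imaginary-time evolution at all times with $d^{1+o(1)}$ parameters. The Hessian of a circuit is never small. The proof uses instead the weakness of a correlation between first and second derivatives.

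## 1 Introduction

Learning systems with many parameters often obey simpler equations than small ones. The best-known example is the wide neural network, whose training is governed by a fixed neural tangent kernel (Jacot et al., 2018). To use such a limit, one needs to know what causes it and at what size it sets in.

The usual explanation is that the Hessian of the model is small compared with its gradient (Chizat et al., 2019; Liu et al., 2020). Shem-Ur et al. (2024) proposed a finer criterion. Higher derivatives enter training only through their contractions with the first derivative, so it is these *derivative correlations* that must be weak. They illustrated the difference with an artificial model whose second derivative is nontrivial but orthogonal to the first.

Quantum neural networks are a natural setting in which this difference matters. Their outputs are unit vectors, so the Hessian cannot be small, and their training differs from kernel regression (You et al., 2023). Yet deep random circuits do have a simple limit. Their kernel becomes constant in a frame that moves with the state.

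The closest study is that of You, Chakrabarti and Wu (2022). They considered trainable rotations separated by Haar-random unitaries, and identified the limit of the variational quantum eigensolver (VQE) as Riemannian gradient flow. Their Theorem 3.6 gives exponential convergence above a threshold which, for Pauli rotations, is of order $\kappa^4d^7\log d$. Their Section 1.4 asks whether the bound is tight and where the transition lies. We answer this question, in the same model, as regards the dimension.

### 1.1 Our Contributions

1. We prove that the kernel is nearly constant, and that the symmetrized derivative correlation is weak, on a ball large enough for every output state to move a distance of order one (Theorem 3.1).

2. We show that the linearization threshold for $r$ input states is $p\approx rd$, up to logarithms in both directions. This covers the whole range from one state to a full unitary (Theorem 3.2).

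3. We reduce the threshold for exponential convergence of the VQE to $\tilde O(d\min\{\kappa^{1/4},d\})$. At least $2d-2$ parameters are necessary (Theorem 4.1).

4. We show that weak correlations keep the VQE close to its limit for all time, although the limit can amplify errors by a factor $\sqrt d$ (Theorem 4.1).

## 2 Random Hermitian Matrices and the Restricted Norm

We give Hermitian $d\times d$ matrices the inner product $\langle X,Y\rangle=\operatorname{tr}XY$, and write $\mathcal P$ for the projection onto the traceless ones. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

Training tests the kernel only against matrices of low rank. We therefore use the following seminorm, familiar from the restricted isometry property (Candès and Plan, 2011).

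**Definition 2.1 (Restricted Norm).** For a linear map $\mathcal A$ on Hermitian matrices, put $\mathcal A(X,Y)=\langle\mathcal A[X],Y\rangle$ and
$$\|\mathcal A\|_{[k]}=\sup\{|\mathcal A(X,Y)|:\ \|X\|_F,\|Y\|_F\le1,\ \operatorname{rank}X,\operatorname{rank}Y\le k\}.$$

Let $\Psi\in\mathbb C^{d\times r}$ and $k\ge\max\{2r,\operatorname{rank}X\}$. Testing against $Y=\frac12(A\Psi^\dagger+\Psi A^\dagger)$ with $\|A\|_F=1$ gives
$$\|\mathcal A[X]\Psi\|_F\le\|\mathcal A\|_{[k]}\|X\|_F\|\Psi\|_{op}.\tag{1}$$

### 2.1 Properties

Fix a Hermitian $H$ with $H^2=I$ and $\operatorname{tr}H=0$, such as a Pauli string. For independent Haar unitaries $B_l$, let
$$g_l=\sqrt{(d^2-1)/d}\;B_lHB_l^\dagger.$$
Conjugation acts irreducibly on traceless matrices, and $\|g_l\|_F^2=d^2-1$. Hence $\mathbb Eg_l=0$ and $\mathbb E\langle g_l,X\rangle^2=\|\mathcal PX\|_F^2$.

A function of independent Haar unitaries that is $K$-Lipschitz in the joint Frobenius norm deviates from its mean by more than $s$ with probability at most $2e^{-cds^2/K^2}$ (Meckes and Meckes, 2013). The map $B_l\mapsto g_l$ is $2\sqrt d$-Lipschitz. So every $K$-Lipschitz $f$ satisfies
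$$\mathbb P\big(|f(g_1,\dots,g_p)-\mathbb Ef|>s\big)\le2e^{-cs^2/K^2}.\tag{2}$$
Applying (2) on a $\frac14$-net of the unit sphere of $\mathbb C^d$ gives
$$\mathbb E\Big\|\sum_lv_lg_l\Big\|_{op}^2\le Cd\|v\|^2.\tag{3}$$

On that sphere we also use the Poincaré inequality $\operatorname{Var}f\le\frac Cd\mathbb E\|\nabla f\|^2$ and Lévy's inequality $\mathbb P(|f-\mathbb Ef|>s)\le2e^{-cds^2/K^2}$ (Ledoux, 2001).

## 3 Weak Correlations and Linearization of Circuits

### 3.1 Notations for Quantum Neural Networks

Let $p\ge3$ and $L=\log p$. The circuit is
$$U(\theta)=V_1e^{-i\theta_1H}V_2\cdots V_pe^{-i\theta_pH}V_{p+1},$$
where the $V_l$ are independent Haar unitaries and are not trained. The initial value $\theta_0$ is arbitrary but independent of them.

The columns of $\Phi\in\mathbb C^{d\times r}$ form an orthonormal basis for the span of the input states, and the output is $\Psi=U(\theta)\Phi$. The cost $\mathcal C(\Psi)$ is smooth and invariant under a global phase. We train by gradient flow, with the learning rate of You et al. (2022):
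$$\dot\theta=-\eta\nabla_\theta\mathcal C,\qquad\eta=\frac{d^2-1}{dp}.$$

We use the coordinates $w=(\theta-\theta_0)/\sqrt\eta$. Put
$$B_l=V_1e^{-i\theta_1H}\cdots e^{-i\theta_{l-1}H}V_l,\qquad h_l(w)=\sqrt\eta\,B_lHB_l^\dagger.$$
Derivatives in $w$ are then
$$\partial_lU=-ih_lU,\qquad\partial_kh_l=-i[h_k,h_l]\,\mathbf 1_{k<l}.\tag{4}$$
For each fixed $w$, the matrices $\sqrt p\,h_l(w)$ have the joint law of the $g_l$. Because of $V_{p+1}$, the initial output $\Psi(0)$ is uniformly distributed and independent of all the functions $h_l(\cdot)$.

Let $G$ be the Euclidean gradient of $\mathcal C$ at $\Psi$, and let $X(\Psi)=\frac i2(G\Psi^\dagger-\Psi G^\dagger)$. Then
$$\tfrac{d}{ds}\mathcal C(e^{-isY}\Psi)\big|_{s=0}=\langle X(\Psi),Y\rangle.$$
The matrix $X(\Psi)$ has rank at most $2r$, and phase invariance makes it traceless. The training equations are
$$\dot w_l=-\langle h_l,X\rangle,\qquad\dot\Psi=i\,\Theta_w[X]\,\Psi,\qquad\Theta_w[X]=\sum_l\langle h_l,X\rangle h_l.\tag{5}$$

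The *kernel* $\Theta_w$ has mean $\mathcal P$, and we write $\Delta_w=\Theta_w-\mathcal P$. The *linearized* dynamics replaces the kernel by its mean:
$$\dot{\bar\Psi}=iX(\bar\Psi)\bar\Psi,\qquad\bar\Psi(0)=\Psi(0).$$
This is gradient flow on the unitary group. As with the neural tangent kernel, it makes no reference to the parameters.

### 3.2 The Derivative Correlations

**Definition 3.1 (Derivative Correlation).** For a direction $v\in\mathbb R^p$, let
$$\mathfrak C_{w,v}(X,Y)=\sum_l\langle\partial_vh_l,X\rangle\langle h_l,Y\rangle.$$

This contracts a second derivative with a first derivative over one parameter index. It is the moving-frame version of the correlation $\mathfrak C^{1,1}$ of Shem-Ur et al. (2024). Only its symmetric part affects the kernel:
$$\partial_v\Theta_w=\mathfrak C_{w,v}+\mathfrak C_{w,v}^{T}.$$

**Remark 3.1.** The Hessian criterion fails for every $p$. For a single output state $\psi$, differentiating $\|\psi\|^2=1$ twice gives $\|\partial_v^2\psi\|\ge\|\partial_v\psi\|^2$.

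### 3.3 The Linearization Threshold

#### 3.3.1 Our Main Theorems

**Theorem 3.1 (Stable Kernel and Weak Correlations).** There is an absolute constant $C_1$ with the following property. Let $R\ge1$, and suppose that
$$\epsilon:=C_1L^{3/2}\sqrt{d(r+R^2)/p}\le1.$$
With probability at least $1-p^{-d}$ over $V_1,\dots,V_p$, the following hold for all $\|w\|\le R$ and all unit vectors $v$.

1. The kernel is stable: $\|\Delta_w\|_{[4r]}\le\epsilon$.
2. The correlation is weak: $\|\mathfrak C_{w,v}+\mathfrak C_{w,v}^T\|_{[2r]}\le\hat\epsilon:=CL^{3/2}\epsilon$.
3. For every $X$ of rank at most $2r$,
$$\Big|\sum_lv_l\langle\partial_vh_l,X\rangle\Big|\le(1+4L\epsilon)\|X\|_{op}.$$

**Theorem 3.2 (The Threshold Is $rd$).**

1. Suppose that, on matrices with orthonormal columns, $\|G\|_{op}\le K$ and $G$ is $K$-Lipschitz in the Frobenius norm. Fix $T>0$, and suppose that
$$\epsilon_T:=C(1+KT)L^{3/2}\sqrt{rd/p}\le1.$$
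With probability at least $1-p^{-d}$, for all $t\le T$,
$$\|\dot\Psi-iX(\Psi)\Psi\|_F\le\epsilon_T\|X(\Psi)\|_F,\qquad r^{-1/2}\|\Psi-\bar\Psi\|_F\le\epsilon_Te^{2KT}.$$
2. For every cost and every $p$, with probability at least $c$, at time $t=0$,
$$\|\dot\Psi-iX(\Psi)\Psi\|_F\ge c\sqrt{rd/p}\;\|X(\Psi)\|_F.$$

For example, part 1 applies to supervised costs $\sum_a(\langle\psi_a,O\psi_a\rangle-y_a)^2$ over the columns $\psi_a$ of $\Psi$. If $O$ and the labels are bounded, then $K$ does not depend on $r$ or $d$.

**Explanation.** Changing the parameters conjugates the test matrix $X$ by a different unitary at each gate. The mean kernel is invariant under conjugation, so only the fluctuation is affected. The conjugated matrices vary slowly along the circuit in nuclear norm. They therefore form a class of complexity about $d(r+R^2)$, although the ball has dimension $p$. The same invariance cancels the leading term of the symmetrized correlation. The proofs are in Appendices A and B.

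#### 3.3.2 Relation to Related Results

From Shem-Ur et al. (2024) we take the idea of estimating the second derivative only after contracting it with the first. We use none of their theorems. Their criterion keeps the derivatives themselves fixed, which is too much to ask of a circuit.

Liu et al. (2023) showed that the quantum tangent kernel and its derivative concentrate at a random point. You et al. (2022) noted that this does not control a trajectory, and bounded the full kernel by chaining. The full kernel acts on a space of dimension $d^2-1$, so it cannot be close to $\mathcal P$ when $p<d^2-1$. The restricted norm avoids this obstruction.

Senge (2026, §10.30.68) announces a reduction of the VQE threshold and records the necessary count $2d-2$. We have seen the opening of that entry but not its bound, so we make no quantitative comparison with it.

Larocca et al. (2023) locate an overparameterization transition through the rank of the Fisher information, and Anschuetz (2024) through the density of local minima. Wiedmann et al. (2025) give convergence criteria for locally surjective circuits. These results concern ranks and critical points, whereas ours concern the path and the speed of training. For classical residual networks, Chizat (2025) obtains a finite-horizon error of a similar square-root form.

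## 4 Application: The Eigensolver at All Times

Take $r=1$ and the cost $E=\langle\psi,M\psi\rangle$. By shifting $M$ and rescaling time, assume that its eigenvalues are
$$0=\lambda_1<\lambda_2\le\dots\le\lambda_d=1.$$
Let $e_1$ be the ground state and $\kappa=1/\lambda_2$. With $\chi=(M-E)\psi$, we have
$$X=i[M,\psi\psi^\dagger],\qquad iX\psi=-\chi,\qquad\|X\|_{op}=\|\chi\|,\qquad\|X\|_F=\sqrt2\|\chi\|.$$
The linearized dynamics is imaginary-time evolution:
$$\bar\psi(t)=\frac{e^{-tM}\psi(0)}{\|e^{-tM}\psi(0)\|}.$$

**Theorem 4.1 (Convergence and Deviation Over Time).** Let $0<\delta\le\frac12$, and put
$$\Lambda=\log(p\kappa/\delta),\qquad\Gamma=\exp\sqrt{\log(\kappa\Lambda)\log(d/\delta)}.$$

1. If $p\ge C\delta^{-1}d\min\{\kappa^{1/4},d\}\Lambda^{14}$, then with probability at least $1-\delta$,
$$1-|\langle e_1,\psi(t)\rangle|^2\le C(d/\delta)^2e^{-t/\kappa}\qquad\text{for all }t\ge0.$$
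2. With probability at least $1-\delta$,
$$\sup_{t\ge0}\|\psi(t)-\bar\psi(t)\|\le(\kappa\Lambda\Gamma/\delta)^C\sqrt{d/p}.$$
3. If $p\ge CdL^3$, then with probability at least $c$,
$$\sup_{t\ge0}\|\psi(t)-\bar\psi(t)\|\ge cL^{-3}\|\chi(0)\|^2\sqrt{d/p}.$$
If $p<2d-2$, then almost surely no parameter value produces the ground state.

Consider $n$ qubits, so that $d=2^n$. Suppose that $\kappa$ is polynomial in $n$, that $p$ is polynomial in $d$, and that $\delta$ is fixed. Part 1 then needs only $2^n\operatorname{poly}(n)$ parameters, and the error in part 2 is $d^{1/2+o(1)}p^{-1/2}$.

**Explanation.** The initial overlap with $e_1$ is about $d^{-1/2}$. A kernel error of size $\sqrt{d/p}$ could erase it unless $p\gtrsim d^2$. Kernel stability alone therefore gives only the quadratic bound. Chen et al. (2019) met a similar difficulty in phase retrieval and resolved it with leave-one-out sequences.

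We use the weak correlation. It implies that the accumulated error has a small Lipschitz constant as a function of the initial state. That function is odd, so its mean is zero. Concentration on the sphere then gains a factor $d^{-1/2}$ in each fixed direction, which is the factor we were missing. The proof is in Appendix C.

## 5 Discussion and Outlook

Random circuits reach their limiting dynamics when the number of parameters exceeds the dimension of the output manifold by a polylogarithmic factor. They do so while their Hessian remains of order one. They are thus a natural class of models for which derivative correlations succeed and the Hessian criterion does not.

Weak correlations also prevent the kernel error from concentrating in the unstable directions of the limit. The argument for this uses only a sign symmetry and a random initial state, and may be useful for other systems that start near a saddle. The remaining limitations are listed in Appendix D.

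## References

- E. Anschuetz (2024). A unified theory of quantum neural network loss landscapes. arXiv:2408.11901.
- R. Bhatia (1997). *Matrix Analysis*. Springer.
- E. Candès, Y. Plan (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*.
- Y. Chen, Y. Chi, J. Fan, C. Ma (2019). Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Math. Program.*
- L. Chizat (2025). The hidden width of deep ResNets. Preprint.
- L. Chizat, E. Oyallon, F. Bach (2019). On lazy training in differentiable programming. *NeurIPS*.
- A. Jacot, F. Gabriel, C. Hongler (2018). Neural tangent kernel. *NeurIPS*.
- M. Larocca, N. Ju, D. García-Martín, P. Coles, M. Cerezo (2023). Theory of overparametrization in quantum neural networks. *Nat. Comput. Sci.*
- M. Ledoux (2001). *The Concentration of Measure Phenomenon*. AMS.
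- M. Ledoux, M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
- C. Liu, L. Zhu, M. Belkin (2020). On the linearity of large non-linear models. *NeurIPS*.
- J. Liu et al. (2023). Analytic theory for the dynamics of wide quantum neural networks. *Phys. Rev. Lett.*
- E. Meckes, M. Meckes (2013). Spectral measures of powers of random matrices. *Electron. Commun. Probab.*
- S. Senge (2026). LAIF: Autoresearch for the rest of us. arXiv:2612.01141.
- O. Shem-Ur, K. Cohen, A. Orly, Y. Oz (2024). Neural tangent kernel perspective on parameter-space symmetries. arXiv:2401.04013.
- M. Wiedmann et al. (2025). On the convergence of the variational quantum eigensolver and quantum optimal control. arXiv:2509.05295.
- X. You, S. Chakrabarti, X. Wu (2022). A convergence theory for over-parameterized variational quantum eigensolvers. arXiv:2205.12481.
- X. You, S. Chakrabarti, B. Chen, X. Wu (2023). Analyzing convergence in quantum neural networks: deviations from neural tangent kernels. *ICML*.

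## Appendix A: Proof of Theorem 3.1

The assumption $\epsilon\le1$ gives $p\ge d(r+R^2)L^3$, which we use throughout.

### A.1 Subcircuits

Put $g_l=\sqrt p\,h_l(0)$ and
$$\Pi_l(w)=e^{-iw_1h_1(0)}\cdots e^{-iw_{l-1}h_{l-1}(0)}.$$
Induction on $l$ gives $B_l(w)=\Pi_l(w)B_l(0)$. Hence
$$\langle h_l(w),X\rangle=p^{-1/2}\langle g_l,X_l\rangle,\qquad X_l=\Pi_l(w)^\dagger X\,\Pi_l(w).\tag{6}$$

As in the Rademacher–Menshov argument, we split $\{1,\dots,p\}$ recursively. Each interval $J$ with at least two elements is cut into a left part $J_-$ and a right part $J_+$, whose sizes differ by at most one. "Interval" will always mean a member of this tree.

At depth $j$ there are at most $2^j$ intervals. They are disjoint, and each has size at most $2^{-j}p+1$. The depth is at most $2L$. Every pair $k<l$ lies in $J_-\times J_+$ for exactly one $J$.

Let $\Theta_{I,w}$ be the kernel with its sum restricted to $I$, and let $\Delta_{I,w}=\Theta_{I,w}-\frac{|I|}p\mathcal P$. Write $v_I$ for $v$ with its entries outside $I$ set to zero, and put $S_I=\sum_{l\in I}v_lh_l(w)$.

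Suppose that $\operatorname{rank}X\le k$ and $\|\Theta_{I,w}\|_{[2k]}\le\sigma^2$. For Hermitian $Y$, the commutator $[X,Y]$ has rank at most $2k$. By Cauchy–Schwarz,
$$|\langle i[S_I,X],Y\rangle|=|\langle S_I,i[X,Y]\rangle|\le\sigma\|v_I\|\,\|[X,Y]\|_F.$$
Duality now gives
$$\|[S_I,X]\|_F\le2\sigma\|v_I\|\|X\|_{op},\qquad\|[S_I,X]\|_*\le2\sigma\|v_I\|\|X\|_F.\tag{7}$$

### A.2 Two Lemmas

**Lemma A.1 (A Crude Global Bound).** With probability at least $1-\frac12p^{-d}$, every interval $I$ of depth $j$ and every $w\in\mathbb R^p$ satisfy
$$\|\Theta_{I,w}\|_{[16r]}\le\sigma_j^2:=CL(2^{-j}+rd/p).$$

**Lemma A.2 (From Linear to Quadratic Fluctuations).** Let $\mathcal T$ be a deterministic compact set of sequences $(X_l)_{l\le p}$ with $\|X_l\|_F\le1$. Write $x_l=\langle g_l,X_l\rangle$. Suppose that $m\ge1$ and that
$$\mathbb E\sup_{\mathcal T}\Big|\sum_lv_lx_l\Big|\le\sqrt m\,\|v\|\qquad\text{for every }v\in\mathbb R^p.$$
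Then, with probability at least $1-Ce^{-m}$,
$$\sup_{\mathcal T}\Big|\sum_l(x_l^2-\mathbb Ex_l^2)\Big|\le C\big(\sqrt{mpL}+m\big).$$

**Proof of Lemma A.1.** Parameters before $I$ conjugate all the $h_l$, $l\in I$, by one unitary. Parameters after $I$ do not affect them. The norm therefore depends only on $w_I$, and it is periodic in each coordinate with period $2\pi/\sqrt\eta\le2\pi\sqrt p$.

Since $\Theta_{I,w}$ is positive semidefinite, the square root of the norm is the supremum of
$$\sum_{l\in I}v_l\langle h_l(w_I),X\rangle$$
over unit $v$ and over $X$ of unit Frobenius norm and rank at most $16r$. For fixed $(w_I,v,X)$, inequality (2) bounds the tail of this sum by $2e^{-cps^2}$.

By (4), the sum is $p^C$-Lipschitz in $(w_I,v,X)$. A net that approximates it within $1/p$ has at most $\exp(CL(|I|+rd))$ points. A union bound over this net and over the at most $2p$ intervals proves the lemma. ∎

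**Proof of Lemma A.2.** For a unit vector $v$, the quantity $\sup_{\mathcal T}|\sum v_lx_l|$ is a $1$-Lipschitz function of $(g_l)$. For each $S\subseteq\{1,\dots,p\}$, take a $\frac12$-net of the unit vectors supported on $S$. The nets with $|S|=s$ have at most $(5p)^s$ points in total. By (2), with probability at least $1-Ce^{-m}$,
$$\|x_S\|\le C_0\big(\sqrt m+\sqrt{|S|L}\big)\qquad\text{for all }S\text{ and all sequences in }\mathcal T.$$

Choose $b=C\sqrt L$ so large that $b\ge2C_0\sqrt L$ and $\mathbb E(|x_l|-b)_+^2\le1/p$. For $S=\{l:|x_l|>b\}$ we have $\|x_S\|\ge b\sqrt{|S|}$. The last display then gives $\|x_S\|\le2C_0\sqrt m$, so
$$\sum_l(|x_l|-b)_+^2\le Cm.$$

The remaining function $\varphi(x)=x^2-(|x|-b)_+^2$ is $2b$-Lipschitz and vanishes at zero. Let $s_l$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give
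$$\mathbb E\sup_{\mathcal T}\Big|\sum_l\big(\varphi(x_l)-\mathbb E\varphi(x_l)\big)\Big|\le8b\,\mathbb E\sup_{\mathcal T}\Big|\sum_ls_lx_l\Big|\le8b\sqrt{mp}.$$
The supremum on the left is $2b\sqrt p$-Lipschitz in $(g_l)$. By (2), it is at most $Cb\sqrt{mp}$ with probability at least $1-2e^{-m}$. Adding the two parts proves the lemma. ∎

### A.3 Part 1: The Kernel

We prove the stronger statement
$$\|\Delta_{I,w}\|_{[4r]}\le\epsilon\qquad\text{for all intervals }I\text{ and all }\|w\|\le R.\tag{8}$$

For a sequence $(X_l)$, put $D_J=X_{\min J_+}-X_{\min J}$. Let $\mathcal T$ be the set of all sequences with
$$\|X_l\|_F\le1,\qquad\|X_1\|_*\le\sqrt{8r},\qquad\sum_J\|D_J\|_*^2\le CR^2L.$$

*The sequences (6) belong to $\mathcal T$.* Work on the event of Lemma A.1. Let $\|w\|\le R$, $\|X\|_F\le1$ and $\operatorname{rank}X\le8r$. The first two conditions are immediate.

For the third, suppose that $I=J_-$ has depth $j$, and let $Q(s)=\Pi_{p+1}(sw_I)$. Then $X_{\min J_+}=Q(1)^\dagger X_{\min J}Q(1)$, and
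$$\frac d{ds}Q^\dagger X_{\min J}Q=Q^\dagger\,i\Big[\sum_{l\in I}w_lh_l(sw_I),\,X_{\min J}\Big]Q.$$
By (7), $\|D_J\|_*\le2\sigma_j\|w_I\|$. Summing over $J$ gives
$$\sum_J\|D_J\|_*^2\le4R^2\sum_j\sigma_j^2\le CR^2L.$$

*The set $\mathcal T$ has small complexity.* Following the tree from its root to $\{l\}$ gives $X_l=X_1+\sum_{J:\,l\in J_+}D_J$. Hence, on $\mathcal T$,
$$\Big|\sum_lv_l\langle g_l,X_l\rangle\Big|\le\sqrt{8r}\,\Big\|\sum_lv_lg_l\Big\|_{op}+CR\sqrt L\,\Big(\sum_J\Big\|\sum_{l\in J_+}v_lg_l\Big\|_{op}^2\Big)^{1/2}.$$
We have $\sum_J\|v_{J_+}\|^2\le2L\|v\|^2$. By (3), the hypothesis of Lemma A.2 holds with $m=Cd(r+R^2)L^2$. It still holds when the sequences are set to zero outside an interval $I$.

*Conclusion.* Apply Lemma A.2 for each $I$. The total failure probability is at most $Cpe^{-m}\le\frac12p^{-d}$. The centering term in that lemma is $\|\mathcal PX_l\|_F^2$, which equals $\|\mathcal PX\|_F^2$ for the sequences (6). Therefore
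$$|\Delta_{I,w}(X,X)|\le C\big(\sqrt{mL/p}+m/p\big).$$
Polarization gives (8), for $C_1$ large enough. ∎

### A.4 Parts 2 and 3: The Second Derivative

We use the identity $\langle-i[A,B],X\rangle=\langle B,i[A,X]\rangle$, and omit $w$ from the notation. Let $X,Y$ have unit Frobenius norm and rank at most $2r$. By (4),
$$\partial_v\Theta(X,Y)=\sum_J\Big(\Theta_{J_+}\big(i[S_{J_-},X],Y\big)+\Theta_{J_+}\big(X,i[S_{J_-},Y]\big)\Big).\tag{9}$$
We bound separately the terms in which $J_\pm$ have depth $j$.

*Suppose that $2^{-j}\ge rd/p$.* The mean kernel contributes nothing to (9), because
$$\mathcal P(i[S,X],Y)+\mathcal P(X,i[S,Y])=i\operatorname{tr}[S,XY]=0.$$
We may thus replace $\Theta_{J_+}$ by $\Delta_{J_+}$. By (7) and (8), these terms total at most
$$4\epsilon\sigma_j\sum_J\|v_{J_-}\|\le4\epsilon\sigma_j2^{j/2}\le C\epsilon\sqrt L.$$

*Suppose that $2^{-j}<rd/p$.* Apply Cauchy–Schwarz to the form $\Theta_{J_+}$ and use (7). These terms total at most
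$$2\sigma_j^2\sum_J\|v_{J_-}\|\Big(\Theta_{J_+}(X,X)^{1/2}+\Theta_{J_+}(Y,Y)^{1/2}\Big)\le C\sigma_j^2\le C\epsilon.$$
Here we used that the $J_+$ are disjoint and that $\|\Theta\|_{[4r]}\le2$.

Summing over the at most $2L$ depths proves part 2.

For part 3, write
$$\sum_lv_l\langle\partial_vh_l,X\rangle=\sum_J\langle S_{J_+},i[S_{J_-},X]\rangle.$$
By (8), $\|\Theta_{J_\pm}\|_{[4r]}\le2^{-j}+2\epsilon$ at depth $j$. By Cauchy–Schwarz and (7), each term is at most
$$2(2^{-j}+2\epsilon)\|X\|_{op}\|v_{J_-}\|\|v_{J_+}\|\le(2^{-j}+2\epsilon)\|X\|_{op}\|v_J\|^2$$
in absolute value. Summing over $J$ and over $1\le j\le2L$ proves part 3. ∎

## Appendix B: Proof of Theorem 3.2

**Part 1.** Apply Theorem 3.1 with $R=(1+2KT)\sqrt r$, so that $\epsilon\le\epsilon_T$. Inside the ball,
$$\|\dot w\|^2=\Theta_w(X,X)\le2K^2r.$$
The trajectory therefore stays in the ball up to time $T$. The velocity error is $i\Delta_w[X]\Psi$, and (1) gives the first bound.

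The vector field $iX(\Psi)\Psi=-\frac12(G-\Psi G^\dagger\Psi)$ is $2K$-Lipschitz. Grönwall's inequality gives the second bound.

**Part 2.** Condition on $\Psi=\Psi(0)$, which is independent of the $g_l$. If $X=0$ there is nothing to prove, so normalize $\|X\|_F=1$. The error is $\frac ip\sum_lY_l$, where the matrices
$$Y_l=(\langle g_l,X\rangle g_l-X)\Psi$$
are independent and centered. Since $g_l^2=(d-1/d)I$,
$$\mathbb E\|Y_l\|_F^2=r(d-1/d)-\|X\Psi\|_F^2\ge rd/4.$$
By (2), $\mathbb E\|Y_l\|_F^4\le C(rd)^2$. Consequently
$$\mathbb E\Big\|\sum_lY_l\Big\|_F^2\ge prd/4,\qquad\mathbb E\Big\|\sum_lY_l\Big\|_F^4\le C(prd)^2.$$
The Paley–Zygmund inequality completes the proof. ∎

## Appendix C: Proof of Theorem 4.1

### C.1 The Unnormalized State

Set
$$A=\sqrt{32/\delta},\qquad\tau=\frac1{6A\sqrt d},\qquad t_1=4\kappa\log\frac1\tau,\qquad T=t_1+\kappa L,$$
$$\ell=\sqrt{\log(1+T)\log(e/\tau)},\qquad R=\ell+2.$$
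We may assume $p\ge d$, since otherwise part 1 is vacuous and part 2 is trivial. Then $T\le C\kappa\Lambda$ and $\ell\le C\log\Gamma\le C\Lambda$. Theorem 3.1 with this $R$ and $r=1$ has
$$\epsilon\le C\Lambda^{5/2}\sqrt{d/p},\qquad\epsilon\le\hat\epsilon\le C\Lambda^4\sqrt{d/p}.$$

In part 1, and in part 2 whenever its bound is below $2$, we have $\epsilon\le\frac13$ and $p^{-d}\le\delta/4$. Fix $V_1,\dots,V_p$ in the event of Theorem 3.1. The remaining randomness is $y_0=\psi(0)$, which is uniform on the sphere.

Let $\rho(t)=\exp(-\int_0^tE)$ and $y=\rho\psi$. Then (5) becomes
$$\dot w_l=-\langle h_l(w),X\rangle,\qquad\dot y=-My+\zeta,\qquad\zeta=i\Delta_w[X]y,\qquad X=\frac{i[M,yy^\dagger]}{\|y\|^2}.\tag{10}$$
This is a smooth system for $y\ne0$, started at $(0,y_0)$. Replacing $y_0$ by $-y_0$ changes the signs of $y$ and $\zeta$, and leaves $w$ and $\rho=\|y\|$ unchanged.

Call $t\le T$ *admissible* if $\rho(t)\ge\tau$. Since $\rho$ is nonincreasing, the admissible times form an initial interval.

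We have $\dot E=-\|\dot w\|^2$. Cauchy–Schwarz and integration by parts give, for admissible $t$,
$$\Big(\int_0^t\|\dot w\|\Big)^2\le\log(1+t)\int_0^t(1+s)(-\dot E)\,ds\le\log(1+t)\Big(1+\int_0^tE\Big)\le\ell^2.$$
So $w$ lies in the ball at admissible times. Inside the ball,
$$-\dot E\ge2(1-\epsilon)\|\chi\|^2,\qquad\|\chi\|\le\|\dot w\|,\qquad\|\zeta\|\le\sqrt2\,\epsilon\rho\|\chi\|.\tag{11}$$
In particular, $\int_0^t\|\chi\|\le\ell$ for admissible $t$.

### C.2 Three Lemmas

Let $Z(t)=\operatorname{tr}e^{-2tM}\ge1$ and $\bar y(t)=e^{-tM}y_0$. Coordinates refer to an eigenbasis of $M$. A prime denotes the derivative with respect to $y_0$ in a fixed unit direction.

**Lemma C.1 (Typical Initial States).** With probability at least $1-\delta/4$, we have $|y_{0,1}|\ge6\tau$ and
$$A^{-1}\le\|\bar y(t)\|\sqrt{d/Z(t)}\le A\qquad\text{for all }t\ge0.$$

**Lemma C.2 (The Final Phase).** If $t_1$ is admissible, then $\kappa E(t)\le\frac14e^{-(t-t_1)/\kappa}$ for all $t\ge t_1$, and $\int_T^\infty\|\dot\psi\|\le2p^{-1/2}$.

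**Lemma C.3 (Weak Dependence on the Initial State).** Let $\alpha_1=C\hat\epsilon\Lambda^2T^{1/8}$, with $C$ large enough. If $\alpha_1\le\frac12$, then for every unit $y_0$ and every admissible $t$,
$$\int_0^t\|\zeta'\|\le2\alpha_1,\qquad\|y'(t)\|\le2.$$

**Proof of Lemma C.1.** Let $P_k=\sum_{j\le k}|y_{0,j}|^2$. For $k<d$, this has the law of the $k$-th smallest of $d-1$ independent uniform variables on $[0,1]$. Hence $\mathbb P(P_k\le x)\le(edx/k)^k$.

By exchangeability, $dP_k/k$ is a reverse martingale with mean one. Doob's inequality and a union bound show that
$$A^{-2}\le dP_k/k\le A^2\qquad\text{for all }k,$$
except with probability $A^{-2}+\sum_{k\ge1}(e/A^2)^k\le\delta/4$. The case $k=1$ is the first claim. Summation by parts against the nonincreasing weights $e^{-2t\lambda_j}$ gives the second. ∎

**Proof of Lemma C.2.** Since $E$ is nonincreasing, $t_1E(t_1)\le\log(1/\tau)$. Thus $\kappa E(t_1)\le\frac14$.

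The inequality $M^2\succeq M/\kappa$ gives $\|\chi\|^2\ge E(1/\kappa-E)$. So after $t_1$, and while $w$ is in the ball, (11) yields $\dot E\le-E/\kappa$. It follows that
$$\|\dot w\|=\sqrt{-\dot E}\le-\dot E\sqrt{\kappa/E}.$$
The length travelled after any time $t\ge t_1$ is therefore at most $2\sqrt{\kappa E(t)}\le1$. Hence $w$ never leaves the ball, and the decay continues for all time.

The length travelled after $T$ is at most $p^{-1/2}$. Since $\|\dot\psi\|\le2\|\chi\|\le2\|\dot w\|$, the second claim follows. ∎

**Proof of Lemma C.3.** Let $\mu=\|M\psi\|$. Then $\|\chi\|\le\mu\le1$ and $\mu\le E+\|\chi\|$, so $\int_0^t\mu\le C\Lambda$. Put
$$q=\|My'\|+\mu\|y'\|.$$
The range of $X'$ lies in the span of $y,My,y',My'$. Thus $X'$ has rank at most $4$, and differentiating its formula gives $\|X'\|_F\le Cq/\rho$.

Differentiating (10) gives
$$\dot w_l'=-\langle\partial_{w'}h_l,X\rangle-\langle h_l,X'\rangle,\tag{12}$$
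$$\zeta'=i(\partial_{w'}\Theta_w)[X]y+i\Delta_w[X']y+i\Delta_w[X]y'.\tag{13}$$

Let $\mathcal U(s,u)$ be the propagator of the homogeneous part of (12). By part 3 of Theorem 3.1, with $a=1+4L\epsilon$,
$$\|\mathcal U(s,u)\|_{op}\le\exp\Big(a\int_u^s\|\chi\|\Big).\tag{14}$$
The forcing term in (12) has norm at most $Cq/\rho$, and $w'(0)=0$.

The first term of (13) is the symmetrized derivative correlation. Parts 1 and 2 of Theorem 3.1, together with (1), give
$$\|\zeta'\|\le C\hat\epsilon\|\chi\|\,\rho\|w'\|+C\epsilon q.\tag{15}$$

The decay of $\rho$ offsets most of the growth in (14). By the inequality of arithmetic and geometric means and (11),
$$a\|\chi\|-E\le\frac1T+\frac{a^2\|\chi\|^2}{4(E+1/T)}\le\frac1T-\frac{a^2}{8(1-\epsilon)}\,\frac{\dot E}{E+1/T}.$$
The assumption $\alpha_1\le\frac12$ ensures that $L\epsilon\log(1+T)\le1$ and $a\le2$. Integrating the last display gives
$$\frac{\rho(s)}{\rho(u)}\|\mathcal U(s,u)\|_{op}\le CT^{1/8}.$$
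Therefore $\rho(s)\|w'(s)\|\le CT^{1/8}\int_0^sq$. With $\mathcal I=\int_0^t\|\zeta'\|$, inequality (15) yields
$$\mathcal I\le C\hat\epsilon\Lambda T^{1/8}\int_0^tq.$$

On the other hand, $\|e^{-sM}\|_{op}\le1$ and $\|Me^{-sM}\|_{op}\le1/(1+s)$. Duhamel's formula for $y'$ gives
$$\sup_{s\le t}\|y'(s)\|\le1+\mathcal I,\qquad\int_0^t\|My'\|\le(1+\mathcal I)\log(1+T).$$
Hence $\int_0^tq\le C\Lambda(1+\mathcal I)$. It follows that $\mathcal I\le\alpha_1(1+\mathcal I)$, which proves the lemma. ∎

### C.3 Part 1: Convergence

Choose a $C^1$ function $\beta:\mathbb R\to[0,1]$ with derivative bounded by $2$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
$$F_t(y_0)=\int_0^t\beta(\rho(s)/\tau)\,\zeta_1(s)\,ds.$$
Only admissible times contribute. We claim that $\sup_{t\le T}|F_t|\le\tau$ with probability at least $1-\delta/4$.

If $p\ge C\delta^{-1}d^2\Lambda^{14}$, the claim holds surely, because (11) gives $|F_t|\le\sqrt2\epsilon\ell\le\tau$.

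Otherwise $p\ge C\delta^{-1}d\kappa^{1/4}\Lambda^{14}$. Then $\alpha_1^2\le c_0\delta/\Lambda$, where $c_0$ can be made as small as we wish. By Lemma C.3 and (11),
$$|F_t'|\le2\alpha_1+\int_0^t\frac4\tau\,\|\zeta\|\,\mathbf 1_{\tau\le\rho\le2\tau}\,ds\le2\alpha_1+C\epsilon\ell\le C\alpha_1$$
on the whole sphere. The function $F_t$ is odd, so it has mean zero. Lévy's inequality gives
$$\mathbb P(|F_t|>\tau/2)\le4e^{-cd\tau^2/\alpha_1^2}\le4e^{-c\Lambda/c_0}.$$
Moreover, $F_t$ is $1$-Lipschitz in $t$. A grid of spacing $\tau/2$ in $[0,T]$ has at most $e^{C\Lambda}$ points, and a union bound proves the claim.

Now assume the claim and the event of Lemma C.1. As long as $\rho\ge2\tau$, we have $y_1(t)=y_{0,1}+F_t$, since $\lambda_1=0$. Thus $\rho\ge|y_1|\ge5\tau$. By continuity, all of $[0,T]$ is admissible.

Finally, $1-|\langle e_1,\psi\rangle|^2\le\min\{1,\kappa E\}$. Lemma C.2 bounds this by
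$$e^{-(t-t_1)/\kappa}=\tau^{-4}e^{-t/\kappa}\le C(d/\delta)^2e^{-t/\kappa}.\qquad∎$$

### C.4 Part 2: The Whole Trajectory

Let $\alpha_2=C\hat\epsilon e^{2\ell}A^2T^2$, with $C$ large enough. Both $\alpha_1$ and $\alpha_2A\sqrt\Lambda$ are at most $(\kappa\Lambda\Gamma/\delta)^C\sqrt{d/p}$. By enlarging the exponent in the theorem, we may assume that both are below a small absolute constant. Otherwise the asserted bound exceeds $2$.

**Weighted norms.** Regard $\mathbb C^d$ as $\mathbb R^{2d}$. For a real-linear map $B$ with singular values $s_1\ge s_2\ge\cdots$, and for $b\ge0$, put
$$\|B\|_b^2=\sum_{j=1}^{2d}e^{-2b\lambda_{\lceil j/2\rceil}}s_j(B)^2=\max_{O\text{ orthogonal}}\|e^{-bM}OB\|_F^2.$$
This is a norm, and $\|B\|_0=\|B\|_F$. It satisfies
$$\|B_1B\|_b\le\|B_1\|_{op}\|B\|_b,\qquad\|e^{-sM}B\|_b\le\|B\|_{b+s},\qquad\|e^{-sM}\|_b^2=2Z(b+s).\tag{16}$$
The middle inequality follows by summation by parts from Horn's inequality (Bhatia, 1997),
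$$\sum_{j\le k}s_j(B_1B)^2\le\sum_{j\le k}s_j(B_1)^2s_j(B)^2.$$

**The Jacobian of the error.** Define
$$\nu(s)=\max_{u\le s}\Big|\log\Big(\rho(u)\sqrt{d/Z(u)}\Big)\Big|.$$
Consider times $s\le T$ with $\nu(s)\le\log(6A)$. These times are admissible, because $Z\ge1$.

Let $D$ denote the Jacobian with respect to $y_0$. Solving (12) and substituting into (13) gives
$$D\zeta(s)=\mathcal B_1(s)Dy(s)+\int_0^s\mathcal B_2(s,u)Dy(u)\,du.$$
By (14), (15) and $q\le2\|y'\|$, these operators satisfy $\|\mathcal B_1\|_{op}\le C\epsilon$ and
$$\|\mathcal B_2(s,u)\|_{op}\le C\hat\epsilon e^{2\ell}\frac{\rho(s)}{\rho(u)}\le C\hat\epsilon e^{2\ell}A^2\sqrt{\frac{Z(s)}{Z(u)}}.$$

Let $\mathcal N$ be the supremum of $\|Dy(s)\|_b/\sqrt{Z(b+s)}$ over these times and over $b\ge0$. It is finite, since $Z\ge1$. The function $Z$ is log-convex, so
$$Z(s)Z(b+u)\le Z(u)Z(b+s)\qquad(u\le s).$$
Therefore
$$\|D\zeta(s)\|_b\le\frac{\alpha_2}T\,\mathcal N\sqrt{Z(b+s)}.\tag{17}$$
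Duhamel's formula and (16) give
$$\|Dy(t)\|_b\le\sqrt{2Z(b+t)}+\int_0^t\|D\zeta(s)\|_{b+t-s}\,ds\le(\sqrt2+\alpha_2\mathcal N)\sqrt{Z(b+t)}.$$
Since $\alpha_2\le\frac12$, we obtain $\mathcal N\le3$.

**Concentration.** Let $\beta_s=\beta(2+\log(2A)-\nu(s))$. This equals $1$ when $\nu(s)\le\log(2A)$, and $0$ when $\nu(s)\ge\log(2eA)$. Note that $2e<6$. Define the odd Lipschitz function
$$W_t(y_0)=\int_0^t\beta_s\,e^{-(t-s)M}\zeta(s)\,ds.$$

By Lemma C.3, $\|\nabla\beta_s\|\le4/\rho(s)$ almost everywhere. Differentiating the cutoff thus produces operators of rank one. By (11), their total Frobenius norm is at most $C\epsilon\ell\le C\alpha_2$. The other terms are bounded by (16) and (17). Altogether,
$$\|DW_t\|_F\le C\alpha_2\sqrt{Z(t)}\qquad\text{almost everywhere on the sphere.}$$

Since $\mathbb EW_t=0$, the Poincaré inequality applied to each coordinate gives
$$\mathbb E\|W_t\|^2\le C\alpha_2^2Z(t)/d.$$
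Apply Lévy's inequality to $\|W_t\|$ on a time grid of spacing $1/p$, which has at most $e^{C\Lambda}$ points. Between grid points, use $\|\dot W_t\|\le\|W_t\|+\beta_t\|\zeta\|\le2$. With probability at least $1-\delta/4$,
$$\|W_t\|\le C\alpha_2\sqrt{\Lambda Z(t)/d}\qquad\text{for all }t\le T.$$

**Removing the cutoff.** Assume also the event of Lemma C.1. We have $\nu(0)=0$. As long as $\nu\le\log(2A)$, Duhamel's formula gives $y-\bar y=W_t$, so
$$\|y-\bar y\|\le C\alpha_2A\sqrt\Lambda\,\|\bar y\|\le\tfrac14\|\bar y\|.$$
This forces $\nu\le\log(4A/3)$. By continuity, the estimate holds on all of $[0,T]$. Normalizing the two vectors gives
$$\|\psi-\bar\psi\|\le C\alpha_2A\sqrt\Lambda\qquad\text{on }[0,T].$$

After time $T$, Lemma C.2 shows that $\psi$ moves by at most $2p^{-1/2}$. The same computation applies to $\bar\psi$, since $\|\bar y\|\ge\tau$ and its energy decreases at rate $2\|\dot{\bar\psi}\|^2$. This proves part 2. ∎

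### C.5 Part 3: Lower Bounds

Apply Theorem 3.1 with $r=1$ and $R=2$, so that $\hat\epsilon\le CL^3\sqrt{d/p}$. Since $\int_0^1\|\dot w\|^2\le E(0)\le1$, the trajectory stays in the ball for $t\le1$.

Write $\dot\psi=-\chi+\xi$, where $\xi=i\Delta_w[X]\psi$. Then $\|\xi\|\le C\hat\epsilon$. Differentiating in time as in (13) gives $\|\dot\xi\|\le C\hat\epsilon$. The map $\psi\mapsto\chi$ is $C$-Lipschitz, so Grönwall's inequality yields
$$\|\psi(t)-\bar\psi(t)-t\xi(0)\|\le C\hat\epsilon t^2\qquad(t\le1).$$

By part 2 of Theorem 3.2, $\|\xi(0)\|\ge c\|\chi(0)\|\sqrt{d/p}$ with probability at least $c$. For $C$ large in $p\ge CdL^3$, the event of Theorem 3.1 removes at most half of this probability. Taking $t$ to be a small constant times $\|\chi(0)\|L^{-3}$ proves the first claim.

If $p<2d-2$, the smooth map $\theta\mapsto V_1^\dagger\psi(\theta)$ has an image of measure zero in the projective space $\mathbb{CP}^{d-1}$. This image does not depend on $V_1$, and $V_1^\dagger e_1$ is uniform. So the image almost surely misses that state. ∎

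## Appendix D: Limitations

1. The dependence on $d$ and $r$ is determined up to logarithms, and up to the factor $d^{o(1)}$ for tracking at all times. We have not optimized these factors.
2. We have not shown that the factor $\min\{\kappa^{1/4},d\}$ is necessary. It arises from the growth bound (14), and the optimal dependence on $\kappa$ remains open.
3. The results concern exact gradient flow with Haar-random fixed layers and a generator satisfying $H^2=I$. They do not cover shallow random layers, fully trainable circuits, or measurement noise.
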